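# Equivalence of clingo[DL] Programs: An Exact Logic, and Undecidability with Auxiliary Atoms and Linear Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cabalar et al. recently described the canonical models of clingo[DL], whose integer values are minimal, as equilibrium models in the Bound-founded Logic of Here-and-There ($\mathrm{HT}_b$). We study when one finite ground program may replace another under this semantics. If all atoms are observable, strong equivalence coincides with $\mathrm{HT}_b$-equivalence under a modified translation and is coNP-complete. Our main result concerns programs with auxiliary atoms. We construct pairs of programs with difference constraints and bounds that differ in one integrity constraint and are interchangeable in every context of that language. Yet it is undecidable whether they remain interchangeable when linear inequalities over their own variables are added as facts. This holds for founded models as well, and for a fixed number of variables, only two of which are unbounded. For canonical models, the problem becomes decidable if at most one variable is unbounded, if contexts use only difference constraints and bounds, or if contexts are arbitrary linear programs that may introduce new variables.

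## 1 Introduction

Hybrid extensions of Answer Set Programming (ASP) let rules derive constraints over integer variables. The system clingo[DL] [8] handles difference constraints $x-y\le d$ and reports the least non-negative solution of the derived constraints. Cabalar et al. [3] showed that these *canonical* models are equilibrium models in a many-sorted version of $\mathrm{HT}_b$, a logic that goes back to [4] and to the founded bounds of Aziz et al. [2]. They proposed this framework as a basis for program simplification and for ASP with linear constraints in general.

A simplification is sound if its result can replace the original program in every context. In plain ASP, such *strong equivalence* is equivalence in the logic of Here-and-There [9]. For propositional programs it stays decidable when auxiliary atoms are hidden, whether contexts are programs [7] or sets of facts [13]. Undecidability is known for uniform equivalence of non-ground programs [6]. The closest earlier result for hybrid ASP [5] characterizes strong equivalence when integer values are not minimized, so it does not cover canonical models.

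To see what minimization changes, consider the program

$$x\ge 0\qquad y\ge 0\qquad a\leftarrow\neg\neg a\qquad x\ge 1\leftarrow a \tag{1}$$

in which $a$ is auxiliary. In any context made of difference constraints and bounds, we may add the rule $x\le 1\leftarrow a$. The reason is that a least solution subject to $x\ge1$ either has $x=1$ or is also least without that bound. The linear input $x=2y$ breaks this argument. Program (1) then yields $(x,y)=(0,0)$ and $(2,1)$, whereas the extended program yields only $(0,0)$.

We obtain three results.

1. Without auxiliary atoms, strong equivalence is exactly $\mathrm{HT}_b$-equivalence, once the translation of [3] is modified (Theorem 1). The original translation separates programs that no clingo[DL] context can separate.
2. With auxiliary atoms, equivalence is decidable for contexts with difference constraints and bounds. For linear contexts, it is decidable if they may introduce new integer variables or if at most one variable is unbounded (Theorem 2).
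3. It is undecidable which sound simplifications of programs with difference constraints, bounds and auxiliary atoms survive linear inputs over the programs' own variables. Two unbounded variables suffice (Theorem 3).

The last result is our main one. The programs are ground and their canonical models can be computed. Undecidability arises because a context can choose an arbitrary convex set in which values are minimized.

Section 2 fixes syntax and semantics. Section 3 treats strong equivalence, and Section 4 adds auxiliary atoms. Section 5 proves undecidability, and Section 6 concludes.

## 2 Logic programs with linear constraints in $\mathrm{HT}_b$

**Syntax.** A *linear atom* $c$ has the form $a_1x_1+\dots+a_kx_k\le d$, with $k\ge1$ and integers $a_i,d$. Its complement $\bar c$ is $-a_1x_1-\dots-a_kx_k\le -d-1$. We use $\ge$ and $=$ as abbreviations and consider three languages:

- DC consists of the atoms $x-y\le d$;
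- BDC also contains the bounds $x\le d$ and $x\ge d$;
- LIN consists of all linear atoms.

The programs of [3] use DC. Bounds belong to its $\mathrm{HT}_b$-signature, and clingo[DL] writes them as differences with the constant $0$.

The head of a *rule* is a propositional atom, a linear atom, or $\bot$. Its body is a list of atoms of either kind, each preceded by at most two negations. A *program* is a finite set of rules, and we identify an atom with the corresponding fact.

**Semantics.** An *assignment* is a partial map from variables to $\mathbb N$. This builds in the non-negativity axioms of [3]. An assignment *solves* a set of linear atoms if it defines all their variables and satisfies the inequalities. For instance, $x-x\le0$ says that $x$ is defined. We write $u\sqsubseteq v$ if $\mathrm{dom}(u)\subseteq\mathrm{dom}(v)$ and $u(x)\le v(x)$ on $\mathrm{dom}(u)$, and $u\sqsubset v$ if moreover $u\ne v$. Minimality of solutions refers to this order.

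A *valuation* $t=(T,v)$ consists of a set of propositional atoms and an assignment. An *interpretation* is a pair $\langle h,t\rangle$ with $h=(H,u)$, $H\subseteq T$ and $u\sqsubseteq v$. It satisfies an atom if the atom is true in both $h$ and $t$. The connectives $\bot,\wedge,\vee$ are classical. An implication $\varphi\to\psi$ holds if, in each of $\langle h,t\rangle$ and $\langle t,t\rangle$, either $\varphi$ fails or $\psi$ holds. We let $\neg\varphi$ stand for $\varphi\to\bot$. A valuation $t$ is a *stable model* of a theory if $\langle t,t\rangle$ satisfies it and no $\langle h,t\rangle$ with $h\neq t$ does.

Let $\tau(P)$ be the program $P$ read as a set of implications, and let

$$\tau_b(P)=\tau(P)\cup\{c\vee\bar c\mid c\text{ is a linear atom in a body of }P\}.$$

The *canonical models* of $P$ are the stable models of $\tau_b(P)$. For DC programs, these are the clingo[DL]-stable models [3, Theorem 2]. We use the same definition for BDC and LIN. The *founded models* of $P$ are the stable models of $\tau(P)$. The two notions coincide when linear atoms occur only in heads.

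Call $t=(T,v)$ a *total model* of $P$ if $\langle t,t\rangle$ satisfies $\tau_b(P)$, and call a rule *active* if its body is true in $t$. A total model determines two objects.

- The definite program $P^t$ consists of the active rules with a propositional head, with each body reduced to its unnegated propositional atoms.
- The set $C(P,t)$ consists of the linear heads of active rules and, for each linear body atom $c$ of $P$, whichever of $c,\bar c$ is true in $t$.

Both constructions distribute over unions of programs. Finally, let $P^\circ$ result from $P$ by putting $\neg\neg$ before each unnegated propositional body atom of every rule with a linear head.

**Lemma 1.** *Let $t=(T,v)$ be a total model of $P$.*

1. *An interpretation $\langle(H,u),t\rangle$ satisfies $\tau_b(P^\circ)$ iff $H$ is a model of $P^t$ and $u$ solves $C(P,t)$.*
2. *The valuation $t$ is a canonical model of $P$ iff $T$ is the least model of $P^t$ and $v$ is a minimal solution of $C(P,t)$. Hence $P$ and $P^\circ$ have the same canonical models.*
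3. *If $u$ solves $C(P,t)$, then $s=(T,u)$ is a total model of $P$ with $P^s=P^t$ and $C(P,s)=C(P,t)$.*

*Proof.* The axiom $c\vee\bar c$ holds in $\langle(H,u),t\rangle$ iff $u$ solves the disjunct that is true in $t$. If all these axioms hold, a body holds iff it is true in $t$ and its unnegated propositional atoms lie in $H$. This gives item 1.

It also shows that $\tau_b(P)$ imposes the same conditions, except that $u$ may ignore some linear heads when $H\ne T$. In that case $u=v$ satisfies all of them anyway. So $\tau_b(P)$ has a model $\langle h,t\rangle$ with $h\ne t$ iff $P^t$ has a model $H\subsetneq T$ or $C(P,t)$ has a solution $u\sqsubset v$. This is item 2.

For item 3, every body literal has the same truth value in $s$ and $t$, and the active heads are true in $s$. ∎

We also need a closure property of difference constraints that is standard in discrete convex analysis [12].

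**Lemma 2.** *A finite solvable set $C$ of BDC atoms has exactly one minimal solution. If $u\sqsubset v$ both solve $C$, then so does the assignment $r(x)=\max(u(x),v(x)-1)$ on $\mathrm{dom}(u)$, and $r\sqsubset v$.*

*Proof.* Solutions are closed under pointwise minimum on their common domain, which gives the first claim. For an atom $x-y\le d$, both $u(x)$ and $v(x)-1$ are at most $r(y)+d$. Bounds hold because $u\sqsubseteq r\sqsubseteq v$. Finally, $r$ differs from $v$ wherever $u$ does. ∎

## 3 Strong equivalence

Programs $P$ and $Q$ in a language $L$ are *strongly equivalent in $L$* if $P\cup R$ and $Q\cup R$ have the same canonical models for every $L$-program $R$.

Laws of plain ASP may fail here. The facts $x-x\le0$ and $y-y\le0$ have the single canonical model $(x,y)=(0,0)$. Adding the tautological rule $p\leftarrow p,\ x-y\le-1$ creates the second model $(0,1)$.

Equivalence of $\tau_b(P)$ and $\tau_b(Q)$ is sufficient for strong equivalence, but it is not necessary. Take $P=\{x-y\le-1\leftarrow p\}$. By Lemma 1, $P$ and $P^\circ$ are strongly equivalent. However, let $h$ be empty and let $t$ make $p$ true with $(x,y)=(0,1)$. Then $\langle h,t\rangle$ satisfies $\tau_b(P)$ and not $\tau_b(P^\circ)$. Passing from $P$ to $P^\circ$ removes every such discrepancy.

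**Theorem 1.** *Let $L$ be DC, BDC or LIN. Two $L$-programs $P$ and $Q$ are strongly equivalent in $L$ iff $\tau_b(P^\circ)$ and $\tau_b(Q^\circ)$ have the same $\mathrm{HT}_b$-models. Contexts over the symbols of $P\cup Q$ suffice, and the problem is coNP-complete.*

*Proof.* The canonical models of $P\cup R$ are the stable models of $\tau_b(P^\circ)\cup\tau_b(R^\circ)$. So the condition is sufficient.

Conversely, let $P$ and $Q$ be strongly equivalent. We need only consider valuations $t=(T,v)$ over their symbols.

In the first two steps, we use a set $F_v$ of $L$-atoms whose minimal solution is $v$. For BDC and LIN, take the bounds $x\ge v(x)$ for $x\in\mathrm{dom}(v)$. For DC, first subtract the least value of $v$ from all its values, which changes the truth of no atom. Then take the atoms $x-y\le v(x)-v(y)$ for all $x,y\in\mathrm{dom}(v)$.

*Step 1: $P$ and $Q$ have the same total models.* A total model $t$ of $P$ is canonical for $P\cup T\cup F_v$. It is therefore canonical for $Q\cup T\cup F_v$, and so it is a total model of $Q$. The converse is symmetric. Fix a total model $t$ from now on.

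*Step 2: $P^t$ and $Q^t$ have the same models $H\subseteq T$.* Suppose that $H$ is a model of $Q^t$ only. As in [9], let
$$R=F_v\cup H\cup\{p\leftarrow q\mid p,q\in T\setminus H\}.$$
The only models of $R^t$ within $T$ are $H$ and $T$. So $t$ is canonical for $P\cup R$ but not for $Q\cup R$, a contradiction.

*Step 3: $C(P,t)$ and $C(Q,t)$ contain the same variables.* Suppose that $x$ occurs only in $C(P,t)$, and obtain $s$ from $t$ by making $x$ undefined. By Lemma 1(3), $s$ is a total model of $Q$, and hence of $P$. So $x$ occurs in no body of $P$, and $C(P,s)=C(P,t)$. But then $s$ must define $x$.

*Step 4: $C(P,t)$ and $C(Q,t)$ have the same solutions $u\sqsubseteq v$.* Suppose that $u$ solves $C(Q,t)$ only. By Step 3, we may fill in missing values from $v$ and assume $\mathrm{dom}(u)=\mathrm{dom}(v)$.

Choose a finite set $F$ of $L$-atoms that is solved by $u$ and $v$, implies $C(Q,t)$, and has a single minimal solution. For DC and BDC, take $F=C(Q,t)$. For LIN, let $F$ describe the line segment from $u$ to $v$. Put $R=T\cup F$. By Lemma 1, $Q\cup R$ has exactly one canonical model with propositional part $T$.

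The valuation $s=(T,u)$ is a total model of $Q$, and hence of $P$. Take minimal solutions $v'$ of $C(P,t)\cup F$ and $u'$ of $C(P,s)\cup F$. By Lemma 1, both $(T,v')$ and $(T,u')$ are canonical for $P\cup R$. Thus $v'=u'$, and Lemma 1(3) gives $C(P,t)=C(P,s)$. But $u$ solves $C(P,s)$, a contradiction.

Steps 1, 2 and 4, together with Lemma 1(1), prove the characterization.

To refute equivalence of the two theories, guess $H$, $T$, the domains of $u$ and $v$, and the truth values of all linear atoms under $u$ and $v$. What remains is integer feasibility, which is in NP [14]. For hardness, write a CNF formula as a set of integrity constraints. This program is strongly equivalent to $\{\bot\}$ iff the formula is unsatisfiable. ∎

## 4 Equivalence modulo auxiliary atoms

Let $A$ be a set of propositional atoms of $P\cup Q$, called *auxiliary*, and let $W$ be the set of integer variables of $P\cup Q$. A *context* is a program $R$ without atoms from $A$. We say that $P$ and $Q$ *agree in* $R$ if $P\cup R$ and $Q\cup R$ have the same canonical models once the atoms of $A$ are deleted.

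For each language, we distinguish three classes of contexts.

- *Open* contexts may use any integer variables.
- *Closed* contexts use only integer variables from $W$.
- *Inputs* are closed contexts that consist of facts.

Agreement in all open or all closed contexts is strong equivalence with projection [7]. Agreement in all inputs is uniform equivalence with projection [13].

To separate $P$ from $Q$, a context must keep some model of $P$ minimal while providing a smaller assignment for each matching model of $Q$. Admitting these assignments forces it to admit others, which we now describe.

Let $U$ be a finite set of assignments over $W$ with greatest element $v$, and let $Y$ be their common domain. The set $\mathrm{hull}(U)$ consists of those $u\sqsubseteq v$ that are defined on $Y$ and meet the following condition.

- For closed $L$-contexts, $u$ solves every $L$-atom that all members of $U$ solve. For LIN, this says that $u|_Y$ lies in the convex hull of $U|_Y$.
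- For open BDC contexts, the condition is the one for closed BDC contexts.
- For open LIN contexts, $u$ agrees on $Y$ with some member of $U$.

The next criterion plays the role that counterexample structures play in [7].

**Proposition 1.** *Fix one of these classes of contexts. There is a context $R$ in the class for which some canonical model of $P\cup R$ agrees outside $A$ with no canonical model of $Q\cup R$ iff there are*

- *a total model $t=(T,v)$ of $P$ over the symbols of $P\cup Q$,*
- *a definite program $D$ over $T\setminus A$, and*
- *a set $U$ of at most $2^{|A|}+1$ assignments with greatest element $v$*

*with the following properties.*

*(a) $T$ is the least model of $P^t\cup D$.*

*(b) Whenever $s=(S,v)$ is a total model of $Q$, $S\setminus A=T\setminus A$, and $S$ is the least model of $Q^s\cup D$, some member of $U\setminus\{v\}$ solves $C(Q,s)$.*

*(c) No member of $\mathrm{hull}(U)\setminus\{v\}$ solves $C(P,t)$.*

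*Proof.* Assume (a)–(c). Except for open LIN contexts, the hull condition is expressed by a finite set $F$ of atoms of the language whose variables are exactly $Y$. Put $R=D\cup F$. By Lemma 1, conditions (a) and (c) make $t$ canonical for $P\cup R$, and (b) rules out every matching model of $Q\cup R$.

For open LIN contexts, take a new variable $z_u$ for each $u\in U$ that differs from $v$ on $Y$. Let $F$ consist of
$$z_u\le1,\qquad \sum_u(1-z_u)\le1,\qquad y=v(y)-\sum_u(1-z_u)(v(y)-u(y))\quad(y\in Y),$$
omitting the second atom if there is no such $u$. Extend $v$ by setting all $z_u$ to $1$. The solutions of $F$ strictly below this extension restrict to exactly the members of $\mathrm{hull}(U)\setminus\{v\}$. So the same argument applies.

Conversely, let $t^*=(T\cup T',v^*)$ be an unmatched canonical model of $P\cup R$, where $T'$ collects the atoms that do not occur in $P\cup Q$. Put $v=v^*|_W$, $t=(T,v)$ and $F=C(R,t^*)$. Let $D$ consist of all definite rules over $T\setminus A$ that follow from $R^{t^*}$.

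The program $R^{t^*}$ shares only atoms of $T\setminus A$ with the reducts of $P$ and $Q$. Replacing it by $D$ therefore preserves least models on the atoms of $P\cup Q$. This gives (a).

Moreover, $T'$ follows from $R^{t^*}$ and $T\setminus A$. So for each $s$ as in (b), the set $S\cup T'$ is the least model of $Q^s\cup R^{t^*}$. Since $t^*$ is unmatched, some $u_s\sqsubset v^*$ solves $C(Q,s)\cup F$. We have $u_s|_W\ne v$, since otherwise $u_s$ would solve $C(P,t)\cup F$. Let $U$ consist of $v$ and all $u_s|_W$. Then (b) holds.

For (c), it suffices to show that each member of $\mathrm{hull}(U)$ extends to a solution of $F$ below $v^*$.

- For closed contexts, this holds because all members of $U$ solve $F$.
- For open LIN contexts, copy the values outside $W$ from the corresponding $u_s$ or from $v^*$.
- For open BDC contexts, restrict each variable $z\notin W$ of $F$ by $0\le z\le v^*(z)$. Then eliminate these variables by Fourier–Motzkin elimination. On BDC atoms this is exact over the integers and yields BDC atoms. All members of $U$ solve the result, and hence so do all members of the hull. ∎

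Call a variable $x$ *bounded* if both programs contain a fact of the form $x\le d$.

**Theorem 2.** *Given LIN programs $P,Q$ and a set $A$ of auxiliary atoms, it is decidable whether $P$ and $Q$ agree*

1. *in all closed DC contexts, in all closed BDC contexts, or in all open BDC contexts;*
2. *in all open LIN contexts;*
3. *in all closed LIN contexts, provided that at most one variable is unbounded.*

*Proof.* Apply Proposition 1 in both directions. There are finitely many choices of $T$, $D$, $S$ and the domains of the assignments. Treat the values of the assignments as integer unknowns. Conditions (a)–(c) then form a sentence of Presburger arithmetic, which is decidable, provided that membership in $\mathrm{hull}(U)$ is Presburger-definable.

In case 1, each form $x-y$ (and $\pm x$ for BDC) over $Y$ must be at most its maximum on $U$. In case 2, membership is a disjunction of equalities.

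In case 3, enumerate the values of the bounded variables in $U$ and in the candidate $u$. The convex weight vectors $\lambda$ that reproduce the bounded coordinates of $u|_Y$ form a fixed rational polytope, which must be non-empty. If the unbounded variable $x$ lies in $Y$, then $u(x)$ must also lie between the minimum and the maximum of $\sum_{u'\in U}\lambda_{u'}u'(x)$ over the vertices of this polytope. These expressions have constant coefficients. ∎

For the programs and inputs of clingo[DL], we can give the exact complexity.

**Proposition 2.** *Deciding whether two BDC programs agree in all BDC inputs is $\Pi_2^p$-complete.*

*Proof.* By Lemma 2, a solution $v$ of $C$ is minimal iff it defines only variables of $C$ and decrementing a non-empty set of its positive values never yields a solution. The latter depends only on which values are zero and which atoms are *tight*, that is, hold with equality.

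Suppose that an input $R$ and a model $(T,v)$ witness disagreement. Drop propositional atoms foreign to $P\cup Q$, and keep only the strongest fact for each left-hand side. By the small-solution property of integer programs [14], there is an assignment $v'$ of polynomial size with the same domain and zeros as $v$, and with the same true and the same tight atoms among those of $P\cup Q$ and their complements. Reset each constant in $R$ so that the slack under $v'$ is $0$ if the atom was tight under $v$, and $1$ otherwise. For every $S$ and either program, $(S,v')$ is canonical under the new input iff $(S,v)$ was canonical under the old one.

So we may guess a witness of polynomial size and check it for all $S$. Each check takes polynomial time, because minimal solutions are computed by shortest paths.

For hardness, take a formula $\forall\vec p\,\exists\vec q\,\varphi$ with $\varphi$ in CNF. Let $P$ consist of the rules $p_i\leftarrow\neg\neg p_i$. Let $Q$ add the rules $q_i\leftarrow\neg\neg q_i$ and the clauses of $\varphi$ as integrity constraints. With $\vec q$ auxiliary, the programs agree in all inputs iff the formula is true. ∎

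## 5 Undecidability under linear inputs

We now keep the programs of Proposition 2 and admit linear inputs.

**Theorem 3.** *There is a computable sequence of BDC programs $P_n,Q_n$ with auxiliary atoms $A_n$, all over one finite set of integer variables, with the following properties.*

1. *Linear atoms occur only in heads, all but two variables are bounded, and $Q_n$ is $P_n$ plus one integrity constraint.*
2. *$P_n$ and $Q_n$ agree in all BDC contexts, open or closed.*
3. *If the $n$th Turing machine does not halt, then they agree in all closed LIN contexts. If it halts, then they disagree in some LIN input.*

The proof has three stages. We express arithmetic by polygons that avoid a lattice, realize all these polygons as slices of one polytope, and write a program for which any separating context must contain such a polytope.

**Lattice-free polygons.** A *placement system* has finitely many unknown points $p_j\in\mathbb Z^2$ and finitely many *tests*. A test is a non-empty list of *terms* $p_j+c$ with constant offsets $c\in\mathbb Z^2$. It is *passed* if the convex hull of its terms contains no point of $3\mathbb Z^2$. A *solution* passes all tests.

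We use the Davis–Putnam–Robinson–Matiyasevich theorem [10]: for every recursively enumerable set $M\subseteq\mathbb N$, there is an integer polynomial $f$ such that $n\in M$ iff $f(n,\vec a)=0$ has an integer solution. Expressing arithmetic by collinearity is von Staudt's idea, familiar from Mnëv's universality theorem [11]. Here collinearity must first be obtained from the absence of lattice points.

**Lemma 3.** *From $n$ one can compute a placement system that has a solution iff the $n$th Turing machine halts. Only its offsets depend on $n$.*

*Proof.* For each unknown $p_j$, include the eight one-term tests $p_j+c$ with $c\in\{0,1,2\}^2\setminus\{(0,0)\}$. They are passed iff $p_j=3q_j$ for some $q_j\in\mathbb Z^2$.

Call an expression $q_j+a$ with constant $a\in\mathbb Z^2$ a *location*. Translating all $q_j$ by one integer vector preserves solutions. We may therefore take $q_0$ as the origin, and every constant point is then a location.

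Let $\Lambda$ be a list of locations, and let $\omega\in\mathbb Z^2$ have coprime coordinates. The test $\mathrm{line}_\omega(\Lambda)$ has the terms $p_j+3a+\omega$ and $p_j+3a+2\omega$ for each $q_j+a$ in $\Lambda$. It is passed iff

$$\mathrm{conv}(\Lambda)+[\tfrac13,\tfrac23]\,\omega \tag{2}$$

contains no integer point.

*Claim: this happens iff $\Lambda$ lies on a line with an integer direction $\rho$ such that $\det(\rho,\omega)=\pm1$.*

After a unimodular change of coordinates, we have $\omega=(0,1)$. The condition then says that $\Lambda$ lies on a line $y=kx+b$ with integers $k,b$. If it does, then $y-kx-b\in[\frac13,\frac23]$ throughout (2), which excludes integer points.

Conversely, suppose that (2) has no integer point. Then $\mathrm{conv}(\Lambda)$ contains no vertical segment of length $1$ over an integer abscissa. In particular, distinct points of $\Lambda$ have distinct abscissae.

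Suppose that two of them are joined with a slope of reduced denominator $\ell\ge2$. Their abscissae differ by a multiple of $\ell$. Over the integer abscissae between them, the height of the segment thus takes every fractional part $i/\ell$. One of these, $\lfloor\ell/2\rfloor/\ell$, lies in $[\frac13,\frac23]$ and yields an integer point of (2). So all slopes are integers.

Finally, suppose that three points are not collinear. The vertical line through the middle one meets the segment between the other two in a different integer point. This gives a vertical segment of length at least $1$. The claim follows.

The tests $\mathrm{line}_{(0,1)}(q,q')$ and $\mathrm{line}_{(3,1)}(q,q')$ together say that $q$ and $q'$ have the same ordinate. Indeed, for distinct points the first gives $\rho=\pm(1,k)$, and the second gives $1-3k=\pm1$, that is, $k=0$. Symmetrically, $\omega=(1,0)$ and $\omega=(1,3)$ express equal abscissae.

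Represent an integer unknown $a$ by a point $q=(a,a)$, using $\mathrm{line}_{(0,1)}((0,0),(1,1),q)$. With the two equality tests, we can set an unknown to a constant. We can also introduce the point $(a,b)$ for any unknowns or constants $a,b$. Now

$$\mathrm{line}_{(0,1)}((0,0),(1,b),(a,c))\ \text{ is passed iff }\ c=ab,$$
$$\mathrm{line}_{(0,1)}((0,2a),(1,c),(2,2b))\ \text{ is passed iff }\ c=a+b,$$

where $2a$ and $2b$ are obtained by multiplication. Take $f$ for the halting set, break $f(n,\vec a)=0$ into constants, sums and products, and translate each equation. ∎

Fix the system for $n$. Adding a multiple of $(3,3)$ to all offsets, or to all points, affects no test. We therefore assume that all offsets have positive coordinates, and we need only consider points with positive coordinates.

**One polytope for all tests.** Let $j$ range over the unknown points, $g$ over the tests, and $k$ over the occurrences of terms. Occurrence $k$ is the term $p_{j(k)}+(c_k,d_k)$ in test $g(k)$.

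The set $W$ consists of the variables $z$, $x$, $y$ and the *index variables* $w_j$, $w_g$, $w_k$. We write $e_j,e_g,e_k$ for the unit vectors of the index coordinates and $\mathbf 1$ for their sum. There is an *item* $j$ for each point, and there are two items $k,k'$ for each occurrence. A choice of points $p_j$ assigns a vector $u_i\in\mathbb N^W$ to each item $i$ as follows. The last column is used later.

| item $i$ | $z$ | index variables | $(x,y)$ | pivot $\xi_i$ |
|---|---|---|---|---|
| $j$ | $0$ | $\mathbf 1-e_j$ | $p_j$ | $w_j$ |
| $k$ | $0$ | $\mathbf 1-e_k$ | $(c_k,0)$ | $y$ |
| $k'$ | $0$ | $\mathbf 1+3e_{g(k)}+e_{j(k)}+e_k$ | $(0,d_k)$ | $x$ |

As in the classical Cayley embedding, a slice of the convex hull forms sums of the planar parts.

**Lemma 4.** *Let the points $p_j$ have positive coordinates. If they pass all tests, then $\mathrm{conv}\{u_i\}$ contains no integer points other than the $u_i$. If they fail test $g$, then it contains an integer point with index part $\mathbf 1+e_g$ and with $x,y\ge1$.*

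*Proof.* Consider a convex combination with weights $\alpha_j,\alpha_k,\beta_k$ on the items $j,k,k'$. Suppose that its index part is integral and that no weight equals $1$. Then the numbers

$$3\sum_{g(k)=g}\beta_k,\qquad \beta_k-\alpha_k,\qquad \sum_{j(k)=j}\beta_k-\alpha_j \tag{3}$$

are integers for all $g$, $k$ and $j$.

Put $\beta=\sum_k\beta_k$. If $\beta=0$, all weights are integers, which we have excluded. So $\beta$ is a positive multiple of $\frac13$. Since $\beta_k<1$, the second number in (3) is at most $0$, that is, $\alpha_k\ge\beta_k$. Hence $2\beta\le1$, and so $\beta=\frac13$. The third number in (3) is then at most $0$ as well.

The total weight is thus at least $3\beta=1$, so all these inequalities are equalities. By the first number in (3), all positive $\beta_k$ belong to one test $g$. The combination therefore has index part $\mathbf 1+e_g$ and planar part

$$\sum_{g(k)=g}\beta_k\,\bigl(p_{j(k)}+(c_k,d_k)\bigr).$$

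Conversely, any non-negative weights $\beta_k$ on test $g$ with sum $\frac13$ extend to such a combination. The planar parts thus fill the convex hull of the terms of $g$, scaled by $\frac13$. This set has positive coordinates, and it contains an integer point iff $g$ fails. ∎

**The programs.** Let $m\ge4$ be at least as large as all $c_k$ and $d_k$. With $w$ ranging over the index variables, define

$$\begin{aligned}
G&=\{\eta\ge0\mid\eta\in W\}\cup\{z\le1\}\cup\{w\le4\mid\text{all }w\},\\
B&=\{x\ge1,\ y\ge1\}\cup\{w_j\ge1\mid\text{all points }j\},\\
\mathit{Top}&=\{z\ge1,\ x\ge m,\ x-y\le0,\ y-x\le0\}\cup\{w\ge4\mid\text{all }w\}.
\end{aligned}$$

Let $s_i$ be the vector $u_i$ obtained when every $p_j$ is $(1,1)$. Let $W_i=W\setminus\{x,y\}$ if $i$ is a point, and $W_i=W$ otherwise. Put

$$K_i=\{\eta\ge s_i(\eta)\mid\eta\in W\}\ \cup\ \{\eta-\xi_i\le s_i(\eta)\mid\eta\in W_i\}.$$

These sets have two properties.

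**(I)** *Every solution of $G\cup\mathit{Top}$ solves $B$ and every $K_i$.*

Such a solution has $z=1$, all index variables equal to $4$, and $x=y\ge m$. So it meets all lower bounds, and no variable of $W_i$ exceeds the pivot $\xi_i$.

**(II)** *The vectors in $\mathbb N^W$ that solve $K_i$ but not $B$ are exactly the vectors $u_i$ of the table, where $p_j$ is any point with positive coordinates.*

Among the variables of $B$, the pivot is the only one on which $s_i$ vanishes. Hence a solution of $K_i$ violates $B$ iff $\xi_i=0$. In that case, $K_i$ fixes the variables of $W_i$ to their values in $s_i$ and requires the others to be at least $1$.

The *alternatives* are $B$, the sets $K_i$, and the sets $B\cup\{\bar c\}$ for $c\in\mathit{Top}$. Each alternative $K$ has an auxiliary atom $a_K$. The program $P_n$ consists of the facts $G$ and, for each alternative $K$, the rules

$$a_K\leftarrow\neg a_{K^1},\dots,\neg a_{K^r}\qquad\text{and}\qquad c\leftarrow a_K\quad(c\in K),$$

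where $K^1,\dots,K^r$ are the other alternatives. Finally,

$$Q_n=P_n\cup\{\bot\leftarrow a_B\}.$$

*Proof of Theorem 3.* Item 1 holds by construction, and $W$ does not depend on $n$ by Lemma 3.

Let $R$ be any context. By Lemma 1, the canonical models of $P_n\cup R$ are the valuations $(T\cup\{a_K\},v)$ such that

- $t=(T,v)$ is a total model of $R$, and $T$ is the least model of $R^t$;
- $v$ is a minimal solution of $G\cup K\cup F$, where $F=C(R,t)$.

In the latter case, say that $v$ is *minimal for $K$*. The canonical models of $Q_n\cup R$ are those with $K\ne B$. So the programs disagree in $R$ iff, for some such $t$, the assignment $v$ is minimal for $B$ and for no other alternative.

Suppose that this happens. If $v$ violated some $c\in\mathit{Top}$, it would also be minimal for $B\cup\{\bar c\}$. So $v$ solves $\mathit{Top}$, and by (I) it solves every $K_i$. Hence

$$\text{for each item $i$, some $u^i\sqsubset v$ solves $G\cup K_i\cup F$.} \tag{4}$$

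*BDC contexts.* Apply Lemma 2 to $v$ and any $u^i$. This gives a solution $r\sqsubset v$ of $G\cup F$. The variables of $B$ have values at least $4$ in $v$, and so at least $3$ in $r$. Thus $r$ solves $B$, contrary to the minimality of $v$. This proves item 2.

*Closed LIN contexts.* Here the $u^i$ in (4) are vectors in $\mathbb N^W$. They violate $B$, since $v$ is minimal for $B$. By (II), they are the vectors $u_i$ for some points $p_j$ with positive coordinates.

If these points failed a test, Lemma 4 would give an integer point $r\in\mathrm{conv}\{u_i\}$ that solves $B$. By convexity, $r$ solves $G\cup F$ and $r\sqsubseteq v$. As $r(z)=0$ and $v(z)=1$, this contradicts the minimality of $v$. So the placement system has a solution, and the $n$th machine halts.

*A separating input.* Conversely, suppose that the machine halts. Take a solution with positive coordinates and its vectors $u_i$. Let $v$ solve $G\cup\mathit{Top}$, with $x=y$ so large that $u_i\sqsubset v$ for all $i$. Let the input $R$ consist of linear atoms that describe the rational polytope $\mathrm{conv}(\{v\}\cup\{u_i\})$.

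An integer point of this polytope has $z=1$ or $z=0$. In the first case it is $v$. In the second it is some $u_i$, by Lemma 4. No $u_i$ solves $B$, so $v$ is minimal for $B$. Each $u_i$ solves $G\cup K_i\cup R$, so $v$ is minimal for no $K_i$. Finally, $v$ solves none of the alternatives $B\cup\{\bar c\}$. Hence the programs disagree in $R$, which completes item 3. ∎

**Corollary 1.** *For BDC programs with auxiliary atoms, and likewise for LIN programs, agreement in all LIN inputs and agreement in all closed LIN contexts are $\Pi^0_1$-complete. Agreement in all LIN inputs is also undecidable for founded models.*

*Proof.* By Lemma 1, agreement in one given context is expressed by a Presburger sentence. So disagreement is recursively enumerable, and hardness follows from Theorem 3. For an input $R$, the programs $P_n\cup R$ and $Q_n\cup R$ have linear atoms only in heads, so their founded and canonical models coincide. ∎

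In particular, no recursively enumerable proof system is sound and complete for these equivalences. Nor does any computable function bound the size of a smallest separating input.

The order on the integers is essential. If it is replaced by the identity, as in the unordered sorts of [3], then $u\sqsubseteq v$ says that $u$ is a restriction of $v$. The proofs of Lemma 1 and of the closed case of Proposition 1 still apply. Membership in the hull then depends only on domains, and agreement in all closed LIN contexts is decidable.

## 6 Conclusion

When all atoms are observable, $\mathrm{HT}_b$ is an exact logic for replacing one clingo[DL] program by another, provided that the propositional premises of derived constraints are doubly negated. With auxiliary atoms, replacement remains decidable within the language of difference constraints and bounds. It becomes undecidable when such programs receive linear inputs over their own variables, and two unbounded variables are the exact threshold for closed linear contexts. The restriction to the programs' own variables cannot be dropped, since linear contexts that may introduce new variables give a finer, decidable equivalence.

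We have not determined the exact complexity of the decidable cases in Theorem 2, nor the least number of auxiliary atoms that causes undecidability.
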